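# The range of the metric spatial depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virta's metric spatial depth takes values in $[0,2]$ in every metric space and in $[0,1]$ in a Hilbert space. We determine its exact range under $L_p$-distances. In an infinite-dimensional $L_p$-space with $1\le p<\infty$, $p\ne2$, the range is $[0,2^{|1-2/p|})$, with no assumptions on the distribution. For $p>1$ we also characterize the distributions for which the depth approaches the upper end point. The same constant is optimal for Schatten and Wasserstein distances, and it yields a sharp moment inequality for random vectors in $L_p$. Finally, we give the optimal bound for distributions of bounded support on manifolds with a negative lower curvature bound.

**Keywords**: $L_p$-space, Object data, Sharp inequality, Spatial depth, Wasserstein distance

## 1 Introduction

This work asks how large the metric spatial depth of a point can be. Let $(\mathcal X,d)$ be a complete separable metric space, let $X_1,X_2$ be independent with distribution $P$, and write $R_i:=d(X_i,\mu)$. Virta (2026) defined the depth of $\mu\in\mathcal X$ as

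$$
D(\mu;P):=1-\frac12\mathrm E\left\{\mathbb I(R_1R_2>0)\frac{R_1^2+R_2^2-d^2(X_1,X_2)}{R_1R_2}\right\}.
$$

The main theorem of that paper (Theorem 3 of the arXiv version) states that $0\le D\le2$ and characterizes both end points through equality in the triangle inequality. The paper also observes that the maximum in a Hilbert space is $1$, and that the dependence of the range on the space hampers inference on depth values. Its classification study uses $L_p$-distances, for which the range is left undetermined.

The closest later work that we know of is Bachoc et al. (2024, Section 7.3). They obtain the bound $1$ for the $2$-Wasserstein space and for non-negatively curved manifolds, and take up the question of whether the value $2$ can be reached. Under non-negative curvature, the bound $1$ is a form of the inequality of Lang and Schroeder (1997) and Sturm (1999). That inequality fails in $L_p$ when $p\ne2$.

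To describe our result, put

$$\theta:=|1-2/p|.$$

We show that, in an infinite-dimensional $L_p$-space with $p\neq2$,

$$
\{D(\mu;P): P\text{ a distribution on }L_p\}=[0,2^\theta).
$$

The constant $2^\theta$ is familiar from the classical inequality

$$
\mathrm E\|X_1-X_2\|^2\le2^{1+\theta}\,\mathrm E\|X_1\|^2. \tag{1}
$$

This follows by the interpolation method of Wells and Williams (1975) and is dual to inequality (19) of Naor and Oleszkiewicz (2019). Applied to $P$ reweighted by $1/R_1$, it gives

$$D(\mu;P)\le1+(2^\theta-1)\mathrm E(R_1)\mathrm E(1/R_1).$$

Thus the upper bound $2^\theta$ is classical when all observations are equally far from $\mu$. In general, however, the product of expectations is arbitrarily large. The difficulty lies in distributions spread over many scales, and our proof shows that these gain nothing.

The paper makes the following contributions:

- We find the exact range of $D$ in $L_p$ for every $1\le p<\infty$, and characterize the nearly extremal distributions for $p\notin\{1,2\}$ (Section 2).
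- We strengthen (1) to a sharp inequality involving both the first and the second moment (Section 2).
- We obtain optimal bounds for Schatten distances, Wasserstein distances and manifolds with curvature bounded below. The last two extend the bounds of Bachoc et al. (Section 3).

All proofs are in Appendix A.

## 2 Metric spatial depth in $L_p$

Let $1\le p<\infty$. We write $L_p$ for a separable space $L_p(\Omega;\mathbb R^k)$ with the norm $\|x\|=(\int|x|^p)^{1/p}$, where $|\cdot|$ is the Euclidean norm.

### 2.1 Range of $D(\mu;P)$

Our main result is the following bound, which needs no moment assumptions.

**Theorem 1.** *For every $\mu\in L_p$ and every distribution $P$ on $L_p$, we have $D(\mu;P)\le2^\theta$. If $P(\{\mu\})=0$, then moreover*

$$
D(\mu;P)\le2^\theta-\frac{\theta(1-\theta)}{100}\,\mathrm E\left\{\left(\frac{R_1-R_2}{R_1+R_2}\right)^2\right\}. \tag{2}
$$

For $p=1$ and $p=2$ this returns Virta's bounds $2$ and $1$. The next result shows that the bound is optimal for every $p$.

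**Theorem 2.** *Let $L_p$ be infinite-dimensional, let $p\ne2$ and fix $\mu\in L_p$. As $P$ varies, the set of values of $D(\mu;P)$ is exactly $[0,2^\theta)$.*

### 2.2 Interpretation of large values of $D(\mu;P)$

Since the upper end point is not attained, we describe it through sequences of distributions. Take $k=1$, and denote the directions of the observations and their images under the Mazur map by

$$u_i:=(X_i-\mu)/R_i,\qquad U_i:=\operatorname{sgn}(u_i)|u_i|^{p/2}\in L_2 .$$

**Theorem 3.** *Let $1<p<\infty$, $p\neq2$, and let $P_j$ be distributions with $P_j(\{\mu\})=0$. In the conditions below, $X_1,X_2\sim P_j$ are independent and limits are in probability as $j\to\infty$.*

*(i) If $p<2$, then $D(\mu;P_j)\to2^\theta$ if and only if*
$$R_1/R_2\to1\quad\text{and}\quad\int\min\{|u_1|^p,|u_2|^p\}\to0 .$$

*(ii) If $p>2$, then $D(\mu;P_j)\to2^\theta$ if and only if*
$$R_1/R_2\to1,\qquad\big\||U_1|-|U_2|\big\|_2\to0\quad\text{and}\quad\langle U_1,U_2\rangle\to0 .$$

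Conjugate exponents therefore have the same range but opposite notions of extreme centrality. For $p<2$, two observations must deviate from $\mu$ in essentially disjoint sets of coordinates. For $p>2$, they must deviate by essentially the same amounts in the same coordinates, with uncorrelated signs.

### 2.3 A moment inequality

Reweighting the distribution turns Theorem 1 into a statement about moments.

**Corollary 1.** *If $X_1,X_2$ are i.i.d. in $L_p$ and $\mathrm E\|X_1\|^2<\infty$, then*

$$
\mathrm E\|X_1-X_2\|^2\le2\,\mathrm E\|X_1\|^2+2(2^\theta-1)(\mathrm E\|X_1\|)^2 .
$$

*In infinite dimension, the constant $2(2^\theta-1)$ is optimal.*

This improves (1), since the whole excess over the Hilbert space bound is now controlled by the first moment.

## 3 Example scenarios

### 3.1 Vectors under the $\ell_p$-distance

In finite dimension, we locate the end point to within $2/n$.

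**Corollary 2.** *Let $\mathcal X=\ell_p^n$. Put $N=n$ if $p\le2$, and let $N$ be the largest power of two not exceeding $n$ if $p>2$. Then*

$$
2^\theta-\frac{2^\theta-1}{N}\le\sup_{\mu,P}D(\mu;P)\le2^\theta .
$$

For example, the image data in Virta (2026) have $n=784$. For $p=3$, the supremum then lies between $1.2594$ and $1.2600$.

### 3.2 Matrices under the Schatten distance

The Schatten $p$-norm of a matrix is the $\ell_p$-norm of its singular values.

**Theorem 4.** *Theorem 1 also holds for real $n\times n$ matrices under the Schatten $p$-norm. No constant smaller than $2^\theta$ is valid for all $n$.*

### 3.3 Distributions under the Wasserstein distance

Let $\mathcal W_p(\mathbb R^k)$ be the space of probability measures with finite $p$th moment, equipped with the $p$-Wasserstein distance. The upper bound for $p=2$ in the next result is that of Bachoc et al. (2024).

**Corollary 3.** *For all $k\ge1$ and $1\le p<\infty$, the supremum of $D(\mu;P)$ over points $\mu$ and distributions $P$ in $\mathcal W_p(\mathbb R^k)$ equals $2^\theta$.*

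### 3.4 Manifolds with curvature bounded below

Our last example is independent of Theorem 1. Let $S_1,S_2$ be independent and uniform on the unit sphere of $\mathbb R^n$, and define

$$
\Phi_n(R):=\frac{2}{R^2}\,\mathrm E\left\{\operatorname{arsinh}^2\left(\tfrac12|S_1-S_2|\sinh R\right)\right\}.
$$

**Theorem 5.** *Let $\mathcal X$ be a complete connected Riemannian manifold of dimension $n\ge2$ with sectional curvature at least $-1$. If $P$ is supported within distance $R$ of $\mu$, then $D(\mu;P)\le\Phi_n(R)$. Equality holds in hyperbolic space when $P$ is uniform on the sphere of radius $R$ around $\mu$.*

The function $\Phi_n$ tends to $1$ as $R\to0$ and to $2$ as $R\to\infty$. Since $D$ is invariant under rescaling of the metric, the first limit recovers the bound for non-negatively curved manifolds.

## 4 Discussion

The normalized depth $2^{-\theta}D$ has supremum $1$ in every infinite-dimensional $L_p$-space. It therefore puts depths computed with different exponents on a common scale.

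We have not determined the exact supremum in $\ell_p^n$ for fixed $n$, and it is natural to ask whether the lower bound in Corollary 2 is the true value when $p<2$. The factor $1/100$ in (2) has not been optimized.

## Appendix A. Proofs

For $x_1,x_2\ne\mu$ at distances $a,b$ from $\mu$, put

$$g(x_1,x_2):=\frac{d^2(x_1,x_2)-(a-b)^2}{2ab}\in[0,2].$$

If $P(\{\mu\})=0$, then $D(\mu;P)=\mathrm Eg(X_1,X_2)$. In normed spaces we take $\mu=0$. Two reductions are used throughout.

*Atoms.* We have $D(\mu;\delta_\mu)=1$. For any other $P$, let $P'$ be $P$ conditioned on $\mathcal X\setminus\{\mu\}$. Then

$$
D(\mu;P)-1=\{1-P(\{\mu\})\}^2\{D(\mu;P')-1\}. \tag{3}
$$

Hence an upper bound that is at least $1$ needs to be proved only when $P(\{\mu\})=0$.

*Finite support.* Let $G$ be bounded and measurable. If $\mathrm EG(X_1,X_2)\le C$ for all finitely supported distributions on a Borel set, then the same holds for all distributions on that set. To see this, apply the bound to an empirical distribution, take expectations and let the sample size grow.

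Theorem 1 rests on four lemmas, in which $1<p<\infty$, $p\ne2$, and

$$\varepsilon:=1-\theta\in(0,1),\qquad\lambda:=\log2 .$$

The first two lemmas compare $L_p$ with a Hilbert space through a family of maps indexed by a shift. Each pair of observations has a preferred relative shift, determined by their norms, and these preferences cannot all be met at once. The third lemma chooses the shifts with the help of a third observation, making the average mismatch small. The fourth weighs the cost of the mismatch against the gain from unequal norms.

Define

$$\kappa(t):=\frac{e^{-\theta|t|}-\theta e^{-|t|}}{\varepsilon}.$$

This is the characteristic function of the probability density

$$z\mapsto\frac{\theta}{\pi\varepsilon}\left(\frac1{\theta^2+z^2}-\frac1{1+z^2}\right).$$

In particular, $\kappa$ is positive definite and $\kappa\le1$.

**Lemma 1.** *For $m\in\mathbb R$ and $0\le\eta\le1$, we have $|e^{\theta m}-\varepsilon\kappa(m+\eta)|\le Ae^m+Be^{-m}$, where*

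$$A:=\theta+\frac{\theta\varepsilon(e^\eta-1)}4,\qquad B:=\frac{\theta\varepsilon^2\eta^2}{4(2+\varepsilon\eta)} .$$

*Proof.* The difference $e^{\theta m}-\varepsilon\kappa(m)$ equals $\theta e^m$ for $m\le0$. For $m\ge0$ it equals $2\sinh(\theta m)+\theta e^{-m}\le\theta e^m$. Next, $-\kappa'(t)\le0$ for $t<0$. For $t>0$, the inequality $e^{-\theta t}\le\varepsilon+\theta e^{-t}$ gives

$$-\varepsilon\kappa'(t)=\theta(e^{-\theta t}-e^{-t})\le\theta\varepsilon(1-e^{-t})\le\theta\varepsilon e^t/4 .$$

Integrating over $[m,m+\eta]$, we obtain $e^{\theta m}-\varepsilon\kappa(m+\eta)\le Ae^m$.

For the other direction, put $t=m+\eta$. If $t\ge0$, then $m\ge-1$ and $\varepsilon\kappa(t)\le1-\theta\le e^{\theta m}$. If $t<0$, then $e^{\theta t}\le\varepsilon+\theta e^t$ gives

$$
\begin{aligned}
\varepsilon\kappa(t)-e^{\theta m}&=(1-e^{-\theta\eta})e^{\theta t}-\theta e^t\\
&\le\varepsilon(1-e^{-\theta\eta})-\theta e^{\varepsilon\eta}e^m
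\le\theta\varepsilon\eta-\theta(1+\varepsilon\eta)e^m .
\end{aligned}
$$

By the arithmetic-geometric mean inequality, $\theta\varepsilon\eta\le\theta(2+\varepsilon\eta)e^m+Be^{-m}$. So the last expression is at most $\theta e^m+Be^{-m}$. ∎

The maps in the next lemma are modelled on the boundary values $U|U|^{iz}$ in Thorin's proof of the Riesz–Thorin theorem.

**Lemma 2.** *Let $\mathcal X$ be $L_p$ or a matrix space with the Schatten $p$-norm. To unit vectors $u\in\mathcal X$, $f\in\mathcal X^*$ and $t\in\mathbb R$ one can assign unit vectors $\Psi(u,t)$, $\Psi^*(f,t)$ in a real Hilbert space, with $\Psi(-u,t)=-\Psi(u,t)$, such that*

$$
f(u)\le\varepsilon e^{\theta t}\langle\Psi(u,t_0+t-\eta),\Psi^*(f,t_0)\rangle+\theta e^{-\varepsilon t}\{1+\varepsilon\xi(t,\eta)\}
$$

*for all $t_0,t\in\mathbb R$ and $\eta\in[0,1]$, where*

$$\xi(t,\eta):=\frac{e^\eta-1}4+\frac{\varepsilon\eta^2e^{2t}}{4(2+\varepsilon\eta)} .$$

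*Proof.* By positive definiteness, there are unit vectors $\zeta(t)$ in a real Hilbert space, continuous in $t$, with $\langle\zeta(s),\zeta(t)\rangle=\kappa(s-t)$. Let $q$ be the conjugate exponent of $p$ and let $\sigma=\operatorname{sgn}(p-2)$, so that $2/p=1-\sigma\theta$ and $2/q=1+\sigma\theta$. We construct the maps and, for each pair $(u,f)$, a signed measure $\nu$ on $\mathbb R$ such that

$$
\begin{gathered}
f(u)=\int e^{\theta\ell}\,d\nu(\ell),\qquad\int e^{\pm\ell}\,d|\nu|(\ell)\le1,\\
\langle\Psi(u,t_0+t),\Psi^*(f,t_0)\rangle=\int\kappa(\ell-t)\,d\nu(\ell).
\end{gathered} \tag{4}
$$

In $L_p$, the functions $U=|u|^{p/2-1}u$ and $W=|f|^{q/2-1}f$ are unit vectors in $L_2$. Define, pointwise on $\Omega$,

$$\Psi(u,t)=U\otimes\zeta(\sigma\log|U|+t),\qquad\Psi^*(f,t)=W\otimes\zeta(\sigma\log|W|+t),$$

with the value zero where $u$, respectively $f$, vanishes. Let $\nu$ be the image of the measure with density $U^\top W$ under $\ell=\sigma\log(|W|/|U|)$. Then (4) holds by substitution, because $|U||W|e^{\pm\ell}$ is either $|U|^2$ or $|W|^2$.

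For matrices, use trace duality and singular value decompositions

$$u=\sum_i s_i^{2/p}a_ib_i^\top,\qquad f=\sum_j w_j^{2/q}c_jd_j^\top,$$

where $s_i,w_j>0$ and $\sum s_i^2=\sum w_j^2=1$. Put

$$\Psi(u,t)=\sum_i s_i\,a_ib_i^\top\otimes\zeta(\sigma\log s_i+t),$$

which does not depend on the choice of decomposition, and define $\Psi^*$ in the same way. Let $\nu$ put mass $s_iw_j\pi_{ij}$ at $\sigma\log(w_j/s_i)$, where $\pi_{ij}=(a_i^\top c_j)(b_i^\top d_j)$. By the Cauchy–Schwarz and Bessel inequalities, all row and column sums of $(|\pi_{ij}|)$ are at most $1$. So (4) holds again.

Finally, apply Lemma 1 with $m=\ell-t$, multiply by $e^{\theta t}$ and integrate against $|\nu|$. The resulting error is at most $e^{-\varepsilon t}(A+Be^{2t})=\theta e^{-\varepsilon t}\{1+\varepsilon\xi(t,\eta)\}$. ∎

For $a,b,c>0$, define

$$
y(a,b):=\frac{|a-b|}{a+b},\qquad\phi_c(a):=\frac{c^2}{a^2+c^2},\qquad r(a,b;c):=y(a,b)-|\phi_c(a)-\phi_c(b)| .
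$$

**Lemma 3.** *We have $0\le r(a,b;c)\le y(a,b)$. For i.i.d. positive random variables $R_1,R_2,R_3$,*

$$\mathrm E\,r(R_1,R_2;R_3)\le\tfrac34\,\mathrm E\,y^2(R_1,R_2).$$

*Proof.* The first claim follows from $(a^2+c^2)(c^2+b^2)\ge c^2(a+b)^2$.

For the second, let $a_1\le a_2\le a_3$ and put $\alpha=y(a_1,a_2)$, $\beta=y(a_2,a_3)$, $\gamma=y(a_1,a_3)$. Then $\alpha+\beta=\gamma(1+\alpha\beta)$. With $\chi(z)=z/(1+z^2)$, we have $|\phi_c(a)-1/2|=\chi\{y(a,c)\}$. Taking $c=a_1,a_2,a_3$ in turn, the absolute differences of $\phi_c$ at the other two points are

$$\chi(\gamma)-\chi(\alpha),\qquad\chi(\alpha)+\chi(\beta),\qquad\chi(\gamma)-\chi(\beta).$$

The three corresponding values of $r$ thus sum to

$$\alpha+\beta+\gamma-2\chi(\gamma)=\alpha\beta\gamma+\frac{2\gamma^3}{1+\gamma^2}\le\alpha\beta\gamma+\gamma^2 .$$

Since $(\alpha+\beta)^2\ge\gamma^2+2\alpha\beta\gamma^2$ and $\gamma-\gamma^2/2\le1/2$,

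$$\alpha\beta\gamma+\frac{\gamma^2}4\le\frac{(\alpha+\beta)^2}4+\alpha\beta\left(\gamma-\frac{\gamma^2}2\right)\le\frac34(\alpha^2+\beta^2).$$

The sum is therefore at most $\frac34(\alpha^2+\beta^2+\gamma^2)$, and the claim follows by exchangeability. ∎

For $x\ne0$ and $c>0$, put $Z_c(x):=\Psi\big(x/\|x\|,\lambda\phi_c(\|x\|)\big)$.

**Lemma 4.** *In the setting of Lemma 2, let $x_1,x_2$ have norms $a,b>0$, and write $y=y(a,b)$ and $r=r(a,b;c)$. Then*

$$
\begin{aligned}
g(x_1,x_2)\le{}&2^\theta\{1-\varepsilon\langle Z_c(x_1),Z_c(x_2)\rangle\}\\
&+\theta\varepsilon2^{-\varepsilon}\{(0.35+0.08\varepsilon)r-(0.286+0.06\varepsilon)y^2\}.
\end{aligned}
$$

*Proof.* By symmetry, assume $a\le b$. Write $Z_i=Z_c(x_i)$ and

$$s=\frac ab=\frac{1-y}{1+y},\quad t_1=\frac{\lambda(1+y)}2,\quad t_2=\frac{\lambda(1-y)}2,\quad t_0=\lambda\phi_c(b)-t_2 .$$

Then $t_0+t_1-\lambda r=\lambda\phi_c(a)$. Choose a unit functional $f$ with

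$$\|x_2-x_1\|=af(-x_1/a)+bf(x_2/b).$$

Apply Lemma 2 to the first term with $(t,\eta)=(t_1,\lambda r)$ and to the second with $(t,\eta)=(t_2,0)$. Both involve the same unit vector $\Psi^*(f,t_0)$. Hence, with $\xi=\xi(t_1,\lambda r)$,

$$
\|x_2-x_1\|\le\varepsilon\|be^{\theta t_2}Z_2-ae^{\theta t_1}Z_1\|+\theta\{ae^{-\varepsilon t_1}(1+\varepsilon\xi)+be^{-\varepsilon t_2}\}.
$$

We square this, use $(\varepsilon v+\theta w)^2\le\varepsilon v^2+\theta w^2$ and expand. Since $t_1+t_2=\lambda$, the result is

$$
g(x_1,x_2)\le1+\theta2^{-\varepsilon}-\varepsilon2^\theta\langle Z_1,Z_2\rangle+I+J, \tag{5}
$$

where, with $\psi(t):=\theta e^{-\varepsilon t}+\varepsilon e^{\theta t}-1$,

$$
I=\frac s2\psi(2t_1)+\frac1{2s}\psi(2t_2),\qquad
J=\theta\varepsilon2^{-\varepsilon}\xi\left\{1+s2^{-\varepsilon y}\left(1+\frac{\varepsilon\xi}2\right)\right\}.
$$

*The term $I$.* As $\psi(0)=\psi'(0)=0$, Taylor's formula gives

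$$\psi(t)=\theta\varepsilon t^2\int_0^1(1-z)(\varepsilon e^{-\varepsilon zt}+\theta e^{\theta zt})\,dz .$$

Consequently,

$$
I=\theta\varepsilon\lambda^2(1-y^2)\int_0^1(1-z)\{\varepsilon2^{-\varepsilon z}\cosh(\lambda\varepsilon zy)+\theta2^{\theta z}\cosh(\lambda\theta zy)\}\,dz .
$$

Since $\cosh\lambda=5/4$, the power series of $\cosh$ shows that both hyperbolic cosines are at most $1+z^2y^2/4$. Also $\varepsilon2^{-\varepsilon z}+\theta2^{\theta z}\le2^\theta=2\cdot2^{-\varepsilon}$. Therefore

$$I\le(1-y^2)\psi(\lambda)+\theta\varepsilon2^{-\varepsilon}\lambda^2y^2/24 .$$

Using $\sum_{j\ge1}\lambda^j/j!=1$, we further have

$$
2^\varepsilon\psi(\lambda)=1+\varepsilon-2^\varepsilon=\sum_{j\ge2}\frac{\lambda^j}{j!}(\varepsilon-\varepsilon^j)\ge\theta\varepsilon\left\{1-\lambda+\varepsilon\left(1-\lambda-\frac{\lambda^2}2\right)\right\}.
$$

As $1-\lambda-\lambda^2/24>0.286$ and $1-\lambda-\lambda^2/2>0.06$, it follows that

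$$
I\le\psi(\lambda)-\theta\varepsilon2^{-\varepsilon}(0.286+0.06\varepsilon)y^2 . \tag{6}
$$

*The term $J$.* By definition,

$$\xi=\frac{2^r-1}4+\frac{\varepsilon\lambda^2r^2\,2^y}{2(2+\varepsilon\lambda r)} .$$

The function $(2^z-1)/z$ is increasing and convex on $[0,1]$, with end values $\lambda$ and $1$. The functions $z/(2+\varepsilon\lambda z)$ and $2^z/(2+\varepsilon\lambda z)$ are increasing there. Since $0\le r\le y\le1$, we get

$$\xi\le r\left\{\frac{\lambda(1-y)+y}4+y\,\frac{\varepsilon\lambda^2}{2+\varepsilon\lambda}\right\}.$$

The function $\varepsilon\mapsto\varepsilon\lambda^2/(2+\varepsilon\lambda)$ has derivative greater than $0.13$ on $[0,1]$ and is less than $0.18$ at $\varepsilon=1$. It is thus at most $0.1+0.08\varepsilon$. Put $\omega=0.35+0.08\varepsilon$. As $\lambda/4<0.175\le\omega/2$, we obtain

$$\xi\le\omega r\,\frac{1+y}2=\frac{\omega r}{1+s} .$$

In particular $\xi/2\le\lambda y$, so that $1+\varepsilon\xi/2\le2^{\varepsilon y}$. Hence

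$$
J\le\theta\varepsilon2^{-\varepsilon}(1+s)\xi\le\theta\varepsilon2^{-\varepsilon}\omega r. \tag{7}
$$

The lemma follows from (5)–(7) and the identity $1+\theta2^{-\varepsilon}+\psi(\lambda)=2^\theta$. ∎

**Proof of Theorem 1.** We may assume that $P$ is finitely supported on $\mathcal X\setminus\{0\}$. For $p=1$ the claim is $D\le2$, and for $p=2$ it follows from $D=1-\|\mathrm E(X_1/R_1)\|^2$.

In the remaining cases, let $X_3$ be a third independent observation and apply Lemma 4 with $c=R_3=\|X_3\|$. For each fixed $c$,

$$\mathrm E\langle Z_c(X_1),Z_c(X_2)\rangle=\|\mathrm EZ_c(X_1)\|^2\ge0 .$$

Taking expectations and using Lemma 3, we obtain

$$
\begin{aligned}
D(0;P)&\le2^\theta+\theta\varepsilon2^{-\varepsilon}\left\{\tfrac34(0.35+0.08\varepsilon)-0.286-0.06\varepsilon\right\}\mathrm Ey^2(R_1,R_2)\\
&=2^\theta-0.0235\,\theta\varepsilon2^{-\varepsilon}\,\mathrm Ey^2(R_1,R_2).
\end{aligned}
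$$

Since $2^{-\varepsilon}\ge1/2$, this proves (2). ∎

**Proof of Theorem 2 and Corollary 2.** For $p\le2$, let $v_1,\dots,v_N$ be the standard basis of $\ell_p^N$. For $p>2$ and $N$ a power of two, let them be the rows of a Hadamard matrix, multiplied by $N^{-1/p}$. These are the usual extremal configurations for (1). In both cases $\|v_i\|=1$ and $\|v_i\pm v_j\|^2=2^{1+\theta}$ for $i\ne j$. The uniform distribution $Q_N$ on $\{\pm v_1,\dots,\pm v_N\}$ thus has

$$
D(0;Q_N)=2^\theta-(2^\theta-1)/N. \tag{8}
$$

Together with Theorem 1, this proves Corollary 2.

An infinite-dimensional $L_p$ contains every $\ell_p^N$ isometrically. A point mass away from $0$ gives depth $0$, and the depth is continuous along its mixtures with $Q_N$. Hence all values in $[0,2^\theta)$ occur.

Suppose finally that $p\neq2$ and $D(0;P)=2^\theta$. By (3), $P(\{0\})=0$. We claim that

$$
\mathrm E\max\{g(X_1,X_2),\theta2^\theta\}\le2^\theta. \tag{9}
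$$

This is trivial for $p=1$. For $p>1$, (2) forces $P$ to be concentrated on a sphere around $0$. On this sphere $y=r=0$, so the right-hand side in Lemma 4 is at least $\theta2^\theta$ and also bounds the maximum in (9). Taking expectations gives (9) for finitely supported distributions on the sphere, and hence for $P$.

By separability, the support of $P$ contains a point $x\ne0$. As $g$ is continuous and vanishes at $(x,x)$, we have $g(X_1,X_2)<\theta2^\theta$ with positive probability. Then (9) gives $D(0;P)<2^\theta$, a contradiction. ∎

**Proof of Theorem 3.** By (2), the condition $R_1/R_2\to1$ is necessary, so we assume it. With $s=R_1/R_2$,

$$g(X_1,X_2)=\frac{\|su_1-u_2\|^2-(1-s)^2}{2s}.$$

As $s\to1$, this tends to $\|u_1-u_2\|^2/2$ uniformly in $u_1,u_2$. Since $g$ is bounded, $D(0;P_j)\to2^\theta$ is equivalent to

$$
\tfrac12\mathrm E\|u_1-u_2\|^2\to2^\theta. \tag{10}
$$

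(i) Put $\rho=(|u_1|^p+|u_2|^p)/2$ and $M=\int\min\{|u_1|^p,|u_2|^p\}$. Since $\int\rho=1$, Hölder's inequality gives

$$\|u_1-u_2\|^2\le\int_{\{\rho>0\}}(u_1-u_2)^2\rho^{-\theta}.$$

The representation $\rho^{-\theta}=\Gamma(\theta)^{-1}\int_0^\infty t^{\theta-1}e^{-t\rho}\,dt$ and independence show that $\mathrm E\int u_1u_2\rho^{-\theta}\ge0$. By convexity,

$$z^{1+\theta}+(1-z)^{1+\theta}\le1-2(1-2^{-\theta})z\qquad(0\le z\le1/2).$$

We apply this to $(u_1^2+u_2^2)\rho^{-\theta}$ with $z=\min\{|u_1|^p,|u_2|^p\}/(2\rho)$, and get

$$\tfrac12\mathrm E\|u_1-u_2\|^2\le2^\theta-(2^\theta-1)\mathrm EM .$$

So (10) implies $M\to0$. Conversely, the functions $u_1\mathbb I(|u_1|>|u_2|)$ and $u_2\mathbb I(|u_1|\le|u_2|)$ have disjoint supports and lie within $M^{1/p}$ of $u_1$ and $u_2$. Thus $M\to0$ gives $\|u_1-u_2\|^p\to2$, and (10) follows by boundedness.

(ii) Here $\varepsilon=2/p$. With $c=\min\{\theta\varepsilon/2,\,1-2^{2-p}\}>0$, we have pointwise

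$$|u_1-u_2|^p\le2^{p-2}\{(U_1-U_2)^2-c(|U_1|-|U_2|)^2\}.$$

For $u_1u_2\ge0$, this follows from $|u_1-u_2|^{p/2}\le|U_1-U_2|$. Otherwise, scale so that $|U_1|=1+t$ and $|U_2|=1-t$, and use the binomial series bound

$$\tfrac12\{(1+t)^\varepsilon+(1-t)^\varepsilon\}\le1-\theta\varepsilon t^2/2.$$

Integration yields $\frac12\|u_1-u_2\|^2\le2^\theta T^\varepsilon$, where

$$T=1-\langle U_1,U_2\rangle-\tfrac c2V\in[0,2],\qquad V=\big\||U_1|-|U_2|\big\|_2^2 .$$

Since $\mathrm E\langle U_1,U_2\rangle\ge0$,

$$1-\mathrm ET^\varepsilon\ge\mathrm E(\theta+\varepsilon T-T^\varepsilon)+\tfrac{\varepsilon c}2\,\mathrm EV .$$

The function $\theta+\varepsilon T-T^\varepsilon$ is non-negative and vanishes only at $T=1$. Hence (10) implies $T\to1$ and $V\to0$, and so also $\langle U_1,U_2\rangle\to0$.

Conversely, let $v$ have the modulus of $u_1$ and the sign of $u_2$, taking the sign $+$ where $u_2=0$. Let $\tilde U$ be its image under the Mazur map. Then

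$$\|v-u_2\|^p\le\|\tilde U-U_2\|_2^2=V,\qquad\|u_1-v\|^p=2^{p-2}\|U_1-\tilde U\|_2^2 .$$

The stated conditions thus give $\|u_1-u_2\|^p\to2^{p-1}$, and (10) follows. ∎

**Proof of Corollary 1.** We may assume $m=\mathrm E\|X_1\|>0$. Let $P$ be the law of $X_1$ and put $Q(dx)=\|x\|P(dx)/m$. Then

$$D(0;Q)=1+\frac{\mathrm E\|X_1-X_2\|^2-2\mathrm E\|X_1\|^2}{2m^2}.$$

Theorem 1 gives the inequality, and (8) gives optimality. ∎

**Proof of Theorem 4.** Lemmas 2 and 4 cover Schatten norms, so the proof of Theorem 1 applies unchanged. The diagonal matrices form a copy of $\ell_p^n$, and (8) gives optimality. ∎

**Proof of Corollary 3.** We may assume that $P$ is supported on measures $\nu_1,\dots,\nu_m\ne\mu$. Take $Y_0\sim\mu$. Conditionally on $Y_0$, draw $Y_1,\dots,Y_m$ independently so that each $(Y_0,Y_i)$ is an optimal coupling of $\mu$ and $\nu_i$. As elements of $L_p(\Omega;\mathbb R^k)$, these satisfy

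$$\|Y_i-Y_0\|=d(\nu_i,\mu),\qquad\|Y_i-Y_j\|\ge d(\nu_i,\nu_j).$$

Since $g$ is increasing in $d(x_1,x_2)$, Theorem 1 gives $D(\mu;P)\le2^\theta$.

For the lower bound, associate with $x\in[-1,1]^N$ the uniform measure $\nu_x$ on the points $(3i+x_i)e_1$, $i=1,\dots,N$. Monotone couplings are optimal on a line, so $d(\nu_x,\nu_{x'})=N^{-1/p}\|x-x'\|_p$. Now use (8) and the scale invariance of $D$. ∎

**Proof of Theorem 5.** Let $P$ be finitely supported away from $\mu$. Write each support point as $x_i=\exp_\mu(a_iv_i)$, where $a_i=d(x_i,\mu)\le R$ and $|v_i|=1$. We use two standard comparison results.

By Toponogov's hinge theorem (Cheeger and Ebin, 1975, Theorem 2.2), $d(x_i,x_j)$ is at most the third side of the hyperbolic triangle with sides $a_i,a_j$ and included angle $\angle(v_i,v_j)$. In hyperbolic space, the Euclidean comparison angle of such a hinge is non-decreasing in both side lengths (Bridson and Haefliger, 1999, Proposition II.3.1).

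Since $1-g$ is the cosine of the comparison angle, we may extend both sides to length $R$. The hyperbolic law of cosines then gives

$$
g(x_i,x_j)\le F(\langle v_i,v_j\rangle),\qquad F(z):=\frac2{R^2}\operatorname{arsinh}^2\left(\sqrt{\frac{1-z}2}\,\sinh R\right),
$$

with equality on the hyperbolic sphere of radius $R$. Differentiation in $t$ verifies that

$$\operatorname{arsinh}^2\sqrt t=\int_0^1\frac{\log\{1+t(1-s^2)\}}{1-s^2}\,ds .$$

Expanding the logarithm in powers of $z$ shows that $F(z)=c_0-\sum_{m\ge1}c_mz^m$, with $c_m\ge0$ and $\sum_{m\ge1}c_m=c_0<\infty$.

For i.i.d. unit vectors $V_1,V_2$, the quantity $\mathrm E\langle V_1,V_2\rangle^m=\|\mathrm EV_1^{\otimes m}\|^2$ is a convex and rotation invariant function of their law. It is therefore minimized by the uniform distribution, which is the inequality of Sidel'nikov (1974). Hence

$$D(\mu;P)\le\mathrm EF(\langle V_1,V_2\rangle)\le\mathrm EF(\langle S_1,S_2\rangle)=\Phi_n(R),$$

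where $V_i$ is the direction of $X_i$. The second inequality, applied to the uniform law on two antipodal directions, also gives $\Phi_n(R)\ge1$. The two reductions thus extend the bound to all $P$ in the statement. ∎
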